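# ONE EIGENVECTOR SUFFICES: FUTURE-GUIDED SPECTRAL ALIGNMENT LEARNS THE PREDICTIVE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster can be trained to predict the $K$ leading eigenvectors of a similarity graph on $N$ future patches. This target looks like a severe compression of the future, and existing guarantees describe only how accurately it is estimated. We show that, under explicit conditions, it loses no predictive information: the sampling fluctuation of the eigenspace carries what the population eigenfunctions omit. For patchwise encoders and attention networks of any depth, excess alignment risk $o(1/N)$ forces the encoder state to be asymptotically sufficient for each future patch, even when $K=1$. The scale $1/N$ is sharp. With independent patch pairs, this holds for thresholded cosine graphs under a completeness condition, and for regular, strictly positive definite graphs under any past–future law. We also prove an end-to-end generalization bound whose sample term does not grow with $N$, a forecasting bound for every $N\ge3$ without an eigengap, and a rigidity theorem in which sampled eigenspaces determine the whole similarity kernel up to scale.

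## 1 INTRODUCTION

A utility preparing for a storm needs more than a point forecast. Two histories can have the same median outage level and very different chances of prolonged failure. A representation trained only on absolute error has no reason to distinguish them. Recent forecasters add supervision computed from the future window. TimeAlign (Hu et al., 2026) matches past and future features. SpecBridge (Anonymous, 2027) keeps much less: it connects similar future patches, extracts the leading eigenvectors of the resulting graph, and trains the forecasting features to reproduce their span.

The theory for this loss concerns estimation. Following Guo et al. (2026), SpecBridge bounds the distance between an aggregated subspace and a population subspace when edges are independent. Its authors note that these bounds give no forecasting guarantee and that thresholded graphs can have dependent edges. Two questions remain.

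**Which information must an encoder keep to predict the future eigenspace?** Sample eigenvectors converge to $K$ population eigenfunctions. The natural guess is therefore that the encoder needs only $K$ conditional means per patch. If so, alignment would teach nothing when $K=1$ and the leading eigenfunction is constant.

**How much of a graph does its leading eigenspace determine?** For a single matrix it determines little, since the remaining spectrum can be altered freely below the gap. A learned kernel, however, must reproduce the eigenspace of every sampled window.

Both answers rest on one observation. Each patch moves the eigenvector entries of all other patches, in a pattern given by a column of the graph's resolvent. Predicting these small movements requires knowledge of the whole spectrum.

We make three contributions. (1) **A characterization of what alignment learns.** We determine the excess risk of every patchwise encoder up to constants and an $N^{-2}$ remainder, and show that near-optimal alignment forces statistical sufficiency. (2) **End-to-end forecasting guarantees.** We bound the forecasting regret of the empirical minimizer, and separately treat short windows, including the choices $N\in\{8,12\}$, $K=4$ of SpecBridge. (3) **Rigidity.** Agreement of sampled eigenspaces controls the distance between entire kernels, with the optimal factor $N$. None of these results assumes independent edges.

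## 2 RELATED WORK

**Representation learning for prediction.** Hu et al. (2026) motivate alignment through lower bounds on mutual information. Spectral analyses of self-supervision identify learned features with as many eigenfunctions as the objective has dimensions (HaoChen et al., 2021; Balestriero & LeCun, 2022). Molin et al. (2026) recover labels linearly from exact minimizers when all positive directions of a label kernel are retained. The closest conclusions to ours are those of Oko et al. (2025) and Lin & Mei (2025), who derive approximate sufficiency from excess contrastive risk. We adopt their viewpoint. Their losses fit a score between two views and are minimized by the full log density ratio. Our target has only $K$ numbers per patch, regardless of the dimension of the predictive law.

**Eigenvectors of sampled graphs.** First-order expansions of spectral projections of kernel matrices go back to Koltchinskii (1998). See Chatterjee & Huang (2024) and Tang & Cape (2025) for recent fluctuation results. Our Lemma 2 is an expansion of this kind, which we use to prove lower bounds. Commutator and variance criteria recover a matrix from eigenvectors when it has sparse or known finite-dimensional structure (De Castro et al., 2017; Qi & Ranard, 2019). We also use commutators, but the competing kernel is unrestricted. Our treatment of attention uses the rectangle property of communication protocols (Bar-Yossef et al., 2004).

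## 3 METHODOLOGY

**Notation and Problem Statement.** A window consists of $N$ independent copies $W_i=(X_i,Y_i)$ of a pair in a standard Borel space. Here $X_i$ is the history for patch $i$, and $Y_i\sim\mu$ is its future embedding. Write $\mathbf X=(X_1,\dots,X_N)$. For a symmetric kernel $a$ with $|a|\le1$, the future graph has entries $A_{ij}=a(Y_i,Y_j)$ for $i\ne j$ and zero diagonal. Let $\Pi$ project onto the eigenvectors of its $K$ largest eigenvalues, with ties broken by a fixed measurable rule. The alignment loss of a rank-$K$ orthogonal projector $P$ is

$$\ell(P)=K-\operatorname{tr}(P\Pi)=\tfrac12\|P-\Pi\|_F^2. \tag{1}$$

This is the future term of the SpecBridge objective.

We write $P^\perp=I-P$ and $\mathcal C\psi(x)=\mathbb E[\psi(Y)\mid X=x]$, with adjoint $\mathcal C^*$. The variance of a vector is the sum of its coordinate variances. Constants, including the meaning of "large $N$", may depend on $a$, $K$ and the law of $(X,Y)$. They never depend on the encoder or head.

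### 3.1 Representations of the History

An *admissible state* is a function $Z$ of $\mathbf X$ given which $X_1,\dots,X_N$ are independent. A *head* is any rank-$K$ projector $P=P(Z)$.

A *patchwise encoder* $f$ gives the admissible state $Z=(f(X_i))_{i\le N}$. For an attention network applied to separately embedded patches, let $Z$ consist of the keys and values of all blocks and the final features. This state is also admissible. Each patch computes its next key and value from its own input and the earlier keys and values. Conditioning independent variables on separate functions of each preserves independence, so the claim follows by induction over blocks.

The *excess alignment risk* and the *forecasting regret* for $\psi\in L^2(\mu)$ are

$$\Delta(P)=\mathbb E\ell(P)-\inf_{P'=P'(\mathbf X)}\mathbb E\ell(P'),\qquad \operatorname{Reg}_\psi(Z)=\frac1N\sum_{j}\mathbb E\operatorname{Var}\big(\mathcal C\psi(X_j)\mid Z\big). \tag{2}$$

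The regret is the increase in optimal mean squared error when $\psi(Y_j)$ is forecast from $Z$ instead of the full history. For patchwise $f$, let $\Delta_N(f)$ be the infimum of $\Delta(P)$ over heads. We call $f$ *sufficient* if $Y$ and $X$ are independent given $f(X)$. Equivalently, all its regrets vanish.

### 3.2 The Future Graph and Its Response

In the *cosine model*, $\mu$ has a density bounded above and away from zero on $\mathbb S^{d-1}$, $d\ge3$, and $a(y,y')=\mathbb I[\langle y,y'\rangle>\tau]$ with $0<\tau<1$.

For a general kernel, let $T$ be its integral operator on $L^2(\mu)$. Collect the $K$ leading orthonormal eigenfunctions in a row $\phi=(\phi_1,\dots,\phi_K)$, with eigenvalues $\Lambda=\operatorname{diag}(\lambda_k)$ and span $\mathcal E$. Let $T_\perp$ have kernel $a_\perp(y,y')=a(y,y')-\phi(y)\Lambda\phi(y')^\top$. Define

$$R_k=T_\perp(\lambda_k-T_\perp)^{-1},\qquad \gamma(y,y')=\big(r_k(y,y')\phi_k(y')\big)_{k\le K}, \tag{3}$$

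where $r_k$ is the kernel of $R_k$. The row $\gamma(y,y')$ describes how a patch at $y'$ moves the eigenspace at $y$.

Put $m=\mathcal C\phi$, $\Sigma_m=\mathbb E[m(X)^\top m(X)]$, and $\bar\gamma(x,x')=\mathbb E[\gamma(Y_1,Y_2)\mid X_1=x,X_2=x']$. The *predictable response* is

$$\Gamma(x,x')=\bar\gamma(x,x')-m(x)\beta(x'),\qquad \beta(x')=\Sigma_m^{-1}\mathbb E[m(X)^\top\bar\gamma(X,x')]. \tag{4}$$

A *probe* is a target $\psi_{k,u}=\phi_k\,R_k\mathcal C^*u$, where $u$ is bounded and $\mathbb E[u(X)m(X)]=0$.

### 3.3 Theoretical Guarantees

Appendix A contains the assumptions and proofs. Assumption 1 requires an eigengap and a positive leading eigenfunction. Assumption 2 makes $\Sigma_m$ invertible. Assumption 3 gives two settings in which probes approximate every forecasting task.

**Proposition 1 (Excess alignment risk).** *Under Assumptions 1–2, for large $N$ and every patchwise encoder $f$,*

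$$\Delta_N(f)+\frac1{N^2}\asymp \mathbb E\operatorname{Var}\big(m(X)\mid f(X)\big)+\frac1N\mathbb E\operatorname{Var}\big(\Gamma(X_1,X_2)\mid f(X_1),f(X_2)\big)+\frac1{N^2}. \tag{5}$$

The first term confirms the natural guess at leading order. The second term forces the encoder to keep everything else.

**Theorem 1 (Alignment forces sufficiency).** *Suppose Assumptions 1–2 hold.*

*(i) For large $N$, every admissible state, head and probe $\psi=\psi_{k,u}$ satisfy*

$$\operatorname{Reg}_\psi(Z)\le C\|u\|_\infty^2\big(N\Delta(P)+N^{-1}\big). \tag{6}$$

*(ii) Suppose Assumption 3 also holds. If admissible states $Z_N$ have heads with $N\Delta(P_N)\to0$, then $\operatorname{Reg}_\psi(Z_N)\to0$ for every $\psi\in L^2(\mu)$.*

*(iii) Under Assumption 3, every fixed patchwise encoder falls into exactly one case as $N\to\infty$:*

- *$\Delta_N(f)\asymp1$, if $m(X)$ is not a function of $f(X)$;*
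- *$\Delta_N(f)\asymp1/N$, if $m(X)$ is a function of $f(X)$ but $f$ is not sufficient;*
- *$\Delta_N(f)=0$, if $f$ is sufficient.*

*In (iii) only, the constants may depend on $f$.*

Thus, asymptotically, the optimal patchwise encoders are exactly the sufficient ones. A signal of size $1/N$ might seem to require $N$ times as many training windows. The next result shows that it does not.

**Theorem 2 (End-to-end generalization).** *Suppose Assumptions 1–2 hold and $N$ is large. Let $\mathcal H$ be a finite class of admissible states with heads, and let $(\hat Z,\hat P)$ minimize the average loss (1) over $n$ independent windows. For every $\kappa\in(0,1)$ and probe $\psi=\psi_{k,u}$,*

$$\mathbb E\operatorname{Reg}_\psi(\hat Z)\le C_\kappa\|u\|_\infty^2\left\{\Big(N\min_{\mathcal H}\Delta+\frac{\log|\mathcal H|}{n}\Big)^{1-\kappa}+\frac1N\right\}. \tag{7}$$

*Under Assumption 3, if the braces tend to zero, then $\mathbb E\operatorname{Reg}_\psi(\hat Z)\to0$ for every $\psi\in L^2(\mu)$.*

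The total loss gives a guarantee that needs neither large windows nor Assumptions 1–3.

**Theorem 3 (Every window size, no eigengap).** *In the cosine model, for each $K$ there is $C=C(K,\tau,\mu)$ such that, for every $N\ge\max\{3,K+1\}$, every past–future law with marginal $\mu$, every patchwise encoder and every head,*

$$\mathbb E\big\|Y-\mathbb E[Y\mid f(X)]\big\|\le CN\,\mathbb E\ell(P). \tag{8}$$

We turn to the second question. Let $b$ be any symmetric kernel on pairs $w=(x,y)$ with $|b|\le1$. Let $P_b$ be the leading rank-$K$ projector of the matrix with off-diagonal entries $b(W_i,W_j)$ and constant diagonal. This includes Gram matrices of unit-norm patchwise features and thresholded graphs of any patchwise view. Kernel norms are $L^2$ norms under the product law.

**Theorem 4 (Rigidity).** *Suppose Assumption 1 holds and $N$ is large.*

*(i) If $K=1$, or if $K$ is arbitrary and the cosine model holds, every such $b$ satisfies*

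$$\min_{t\in\mathbb R}\|b-ta\|_2^2\le CN\,\mathbb E\ell(P_b). \tag{9}$$

*(ii) Let $K=1$ and $\phi_1\equiv1$. Put $\bar R=\mathcal CR_1\mathcal C^*$, and let $b^\star$ be the kernel of $1\otimes1+\bar R(I+\bar R)^{-1}$. Then $\Delta(P_{b^\star})\le CN^{-2}$, and every such $b$ that depends only on histories satisfies*

$$\min_{t\in\mathbb R}\|b-tb^\star\|_2^2\le C\big(N\Delta(P_b)+N^{-1}\big). \tag{10}$$

Since $\ell(P_b)\le K\|P_b-\Pi\|^2$, part (i) shows that the discrepancy SpecBridge uses to weight a view controls that view's entire graph. Part (ii) identifies the learned geometry when the future is random: its resolvent is the conditional expectation of the future graph's resolvent.

**Remark 1 (Scope of the guarantees).** The future encoder and kernel are fixed, and the source term of the SpecBridge objective is omitted. For attention networks, the guarantees concern the whole state, including keys and values, rather than the final features alone. Theorem 3 is informative when the total loss is small, whereas Theorems 1–2 allow large irreducible loss. Theorem 2 assumes exact empirical minimization, and regret refers to the best readout of the learned state.

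## 4 EXAMPLES

Both examples use the cosine model with uniform $\mu$ and $K=1$, so $\phi_1=m\equiv1$. Let $X$ be a uniform sign, and let $Y$ have conditional density $1+Xg$, where $g\neq0$ is centered and $|g|\le1$. Then $\Gamma(x,x')=xx'\langle g,R_1g\rangle$.

**Information that point losses miss.** Let $g$ be a spherical harmonic of degree two. Both conditional laws are symmetric, so zero is an optimal forecast under absolute and squared error. Neither point loss rewards keeping $X$. The eigenvalue of $g$ is a positive multiple of $\tau(1-\tau^2)^{(d-1)/2}$, so $\Gamma\ne0$. By Proposition 1, discarding $X$ costs $\Theta(1/N)$ in alignment risk.

This example shows that the factor $N$ in (6) is necessary. By Lemma 2, the constant head also has total loss $O(1/N)$. Taking constant $f$ and $b$ therefore shows that the factor is necessary in (8) and (9).

**Cancellation under hard thresholds.** By Lemma 1, $R_1$ has eigenvalues of both signs. Choose $g$ to combine two harmonics so that $\langle g,R_1g\rangle=0$. The constant encoder is insufficient, yet its excess risk is $O(N^{-2})$. Thus Assumption 3 cannot simply be dropped. The positive definite weights in Assumption 3(b) exclude this cancellation.

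## 5 CONCLUSION & LIMITATIONS

Under the stated conditions, the leading eigenspace of a sampled future graph supervises the entire predictive distribution and determines the graph's kernel. The parameter $K$ selects which conditional means receive weight of order one. The remaining predictive information receives weight of order $1/N$. **Limitations and Future Works.** Patch pairs are independent, whereas consecutive patches of a series need not be. The constants are not optimized and may be large for sparse graphs. Temporal dependence, jointly trained future encoders and gradient dynamics remain open.

## A THEORETICAL RESULTS

### A.1 Assumptions

**Assumption 1 (Eigengap).** The spectrum of $T_\perp$ lies in $[-1,\lambda_K-\delta]$ for some $0<\delta\le\lambda_K$, and $\phi_1$ is bounded below by a positive constant.

**Assumption 2 (Predictable leading directions).** The matrix $\Sigma_m$ is invertible.

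**Assumption 3 (Richness).** One of the following holds.

(a) The cosine model holds, and $T$ and $\mathcal C$ are injective.

(b) $K=1$, $\phi_1\equiv1$, and $\langle h,Th\rangle>0$ for all $h\ne0$.

In (a), $T$ is injective for all but countably many $\tau$ by Lemma 1. Injectivity of $\mathcal C$ is statistical completeness. It holds when $Y$ is a function of $X$, and when $Y$ is a heat-kernel perturbation of a function of $X$ with positive density.

Case (b) places no condition on the dependence between past and future. For any $\mu$ on the sphere, it is met by a constant multiple of the doubly stochastic scaling of $e^{\langle y,y'\rangle}$ (Borwein et al., 1994).

### A.2 Preliminary bounds

An event is *overwhelming* if its complement has probability at most $Ce^{-cN}$. A quantity is $O_*(t)$ if its $L^q$ norm is at most $C_qt$ for every finite $q$. Unmarked matrix norms are operator norms, and $\mathsf M_h$ denotes multiplication by $h$.

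#### A.2.1 Four elementary facts

Let $F$ be a vector-valued function of independent variables, and let $\delta_jF$ be its change when variable $j$ is resampled. The Hoeffding decomposition $F=\sum_SF_S$ gives $\sum_j\mathbb E|\delta_jF|^2=2\sum_S|S|\,\mathbb E|F_S|^2$ (Efron & Stein, 1981). If $F$ is a sum of functions of at most two variables, it follows that

$$2\operatorname{Var}F\le\sum_j\mathbb E|\delta_jF|^2\le4\operatorname{Var}F. \tag{11}$$

Let $B$ be symmetric with entries in $[-1,1]$ and commute with a projector $P'$. Since $(\lambda_{\max}(B)-\lambda_{\min}(B))^2\le2\|B\|_F^2\le2N^2$,

$$\|P^\perp BP\|_F^2=\tfrac12\|[B,P-P']\|_F^2\le N^2\|P-P'\|_F^2. \tag{12}$$

For an $N\times K$ matrix $G$, let $P_G$ be a rank-$K$ projector whose range contains its columns. Then

$$\sigma_K(G)\|P-P_G\|_F\le\sqrt2\,\|P^\perp G\|_F\le\|G\|\,\|P-P_G\|_F. \tag{13}$$

If $h$ is centered in each argument, two applications of Burkholder's inequality give, for $q\ge2$,

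$$\Big\|N^{-2}\sum_{j\ne l}h(W_j,W_l)\Big\|_{L^q}\le C_q\|h\|_{L^q}/N. \tag{14}$$

#### A.2.2 The cosine model

**Lemma 1.** *In the cosine model:*

*(a) $T$ has infinitely many eigenvalues of each sign, and is injective for all but countably many $\tau$.*

*(b) If $h$ is continuous and $T\mathsf M_h$ is trace class, then $h=0$.*

*(c) The $\phi_k$ are continuous, $\lambda_1$ is simple, and $\phi_1>0$. If $h\mathcal E\subseteq\mathcal E$, then $h$ is constant.*

*Proof.* Write $T=\mathcal A\mathsf M_p$, where $p$ is the density and $\mathcal A$ is the operator for the uniform law. By the Funk–Hecke formula, $\mathcal A$ acts as a scalar $\alpha_l$ on the $d_l$-dimensional space of harmonics of degree $l$. The projection kernel of that space is bounded by $d_l$. If $\sum_l|\alpha_l|d_l$ were finite, $a$ would therefore agree almost everywhere with a continuous function. Hence $\mathcal A$ is not trace class.

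For $0<s<1$, the sum $\sum_l\alpha_ld_ls^l$ is the integral of $a$ against the Poisson kernel, so it lies in $[0,1]$. If the eigenvalues of either sign were summable, letting $s\uparrow1$ would make $\mathcal A$ trace class. Both signs therefore occur infinitely often. The same holds for $T$, since $\langle h,Th\rangle_\mu=\langle ph,\mathcal Aph\rangle$.

As a function of $\tau$, $\alpha_l$ has derivative equal to a nonzero polynomial times a positive weight. It has finitely many zeros by Rolle's theorem. This gives injectivity outside a countable set, as in Ungar (1954).

For (b), suppose $h\ne0$. Then $|ph|$ is bounded below on an open set, so $\mathcal A\mathsf M_{\mathbb I_U}$ is trace class for every Borel subset $U$ of that set. The same holds for rotated copies. The sphere is a finite disjoint union of such subsets, which would make $\mathcal A$ trace class.

For (c), $T$ maps $L^2$ to continuous functions. If $v$ is a top eigenfunction, so is $|v|$. The eigenvalue equation makes the zero set of $|v|$ open as well as closed, hence empty. Thus $v$ has constant sign, and $\lambda_1$ is simple. If $h\mathcal E\subseteq\mathcal E$, then $h\in\mathcal E/\phi_1$ is continuous. The Cayley–Hamilton theorem gives a nonzero polynomial $\pi$ with $\pi(h)\phi_1=0$. So $h$ takes finitely many values and is constant. □

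#### A.2.3 Expansion of the future eigenspace

Define each $\phi_k$ at every point through its eigenvalue equation, and take

$$r_k(y,y')=\lambda_k^{-1}\big[a_\perp(y,y')+\langle a_\perp(y,\cdot),(\lambda_k-T_\perp)^{-1}a_\perp(y',\cdot)\rangle\big].$$

These functions are bounded, and $r_k$ is orthogonal to $\mathcal E$ in each argument. In particular, $\gamma$ is centered in its second argument. For all $y,y'$,

$$\int a(y,v)\gamma(v,y')\,d\mu(v)=\gamma(y,y')\Lambda-a_\perp(y,y')\phi(y'). \tag{15}$$

Let $\Phi$ and $\Xi$ have rows $\phi(Y_i)$ and $N^{-1}\sum_{j\ne i}\gamma(Y_i,Y_j)$. Put $G=\Phi+\Xi$ and $\hat\Sigma=\Phi^\top\Phi/N$. Let $\mathcal G$ be the event that $\lambda_K(A/N)\ge\lambda_K-\delta/4$ and $\lambda_{K+1}(A/N)\le\lambda_K-3\delta/4$.

**Lemma 2.** *Under Assumption 1, $\mathcal G$ is overwhelming, as is $\{\|\Pi-\Phi\Phi^\top/N\|\le\varepsilon\}$ for each fixed $\varepsilon>0$. Moreover, $\|\Pi^\perp G\|_F=O_*(N^{-1/2})$ and*

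$$\Pi=N^{-1}\big[\Phi(2I-\hat\Sigma)\Phi^\top+\Xi\Phi^\top+\Phi\Xi^\top\big]+O_*(N^{-1}). \tag{16}$$

*These statements also hold uniformly conditional on the values of any two nodes.*

*Proof.* Choose a finite partial sum $a_0$ of the eigen-expansion of $a$ that includes the first $K$ terms and satisfies $\|a-a_0\|_2\le\varepsilon$. It is bounded. By the bounded differences inequality, two events are overwhelming: its sample matrix is within $2\varepsilon N$ of $A$ in Frobenius norm, and the sample Gram matrix of its eigenfunctions is within any fixed distance of $I$. Taking $\varepsilon$ small, the Weyl and Davis–Kahan inequalities give the first two claims.

Each row of $\Xi$, and the matrix $\hat\Sigma-I$, is $O_*(N^{-1/2})$. Condition on $Y_i$ and apply (14) to

$$h(v,v')=a(Y_i,v)\gamma(v,v')-\int a(Y_i,w)\gamma(w,v')\,d\mu(w).$$

Together with (15), this gives

$$(AG/N)_i=\phi(Y_i)\Lambda\hat\Sigma+\Xi_i\Lambda+O_*(N^{-1})=G_i\Lambda\hat\Sigma+O_*(N^{-1}).$$

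Thus $E_0=AG/N-G\Lambda\hat\Sigma$ has Frobenius norm $O_*(N^{-1/2})$. The matrix $U=\Pi^\perp G$ satisfies

$$U\Lambda-AU/N=U\Lambda(I-\hat\Sigma)-\Pi^\perp E_0.$$

On $\mathcal G$, the inner product of the left side with $U$ is at least $\frac{3\delta}4\|U\|_F^2$. If also $\|\hat\Sigma-I\|\le\delta/4$, then $\|U\|_F\le2\|E_0\|_F/\delta$. Outside these overwhelming events, use $\|U\|_F\le C\sqrt N$.

By (13), $\Pi=P_G+O_*(N^{-1})$. By (14), $\Phi^\top\Xi/N=O_*(N^{-1})$, so $G^\top G/N=\hat\Sigma+O_*(N^{-1})$. On an overwhelming event its inverse is $2I-\hat\Sigma+O_*(N^{-1})$. Substituting into $P_G=G(G^\top G)^{-1}G^\top$ gives (16).

Finally, in every average above, terms whose summation indices meet two fixed nodes contribute $O(1/N)$ deterministically. This proves the conditional statements. □

#### A.2.4 The optimal head

Let $\bar\Pi=\mathbb E[\Pi\mid\mathbf X]$, with leading rank-$K$ projector $P^\star$. Define

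$$D(P)=N\operatorname{tr}\big((P^\star-P)\bar\Pi\big)\ge0,$$

so that $\mathbb ED(P)=N\Delta(P)$. Let $\mathbf m$ have rows $m(X_i)$, and let $H$ have rows

$$H_i=m(X_i)+\frac1N\sum_{j\ne i}\Gamma(X_i,X_j).$$

The kernel $\Gamma$ is bounded, with $\mathbb E\Gamma(x,X)=0$ and $\mathbb E[m(X)^\top\Gamma(X,x')]=0$. In particular, $\|H-\mathbf m\|_F=O_*(1)$.

**Lemma 3.** *Under Assumptions 1–2, $\|P^\star-P_H\|_F=O_*(N^{-1})$. There is an overwhelming event $\Omega$, depending only on $\mathbf X$, on which $\sigma_K(\mathbf m),\sigma_K(H)\ge c\sqrt N$, $\mathbb P(\mathcal G^c\mid\mathbf X)\le e^{-cN}$, and*

$$D(P)\asymp N\|P-P^\star\|_F^2\quad\text{for every }P. \tag{17}$$

*Consequently, uniformly over heads,*

$$N\Delta(P)+N^{-1}\asymp\mathbb E\|P^\perp H\|_F^2+N^{-1}. \tag{18}$$

*Proof.* The matrix $\mathbb E[\Phi\Phi^\top\mid\mathbf X]-\mathbf m\mathbf m^\top$ is diagonal and bounded. By Lemma 2 and Markov's inequality, $\|\bar\Pi-\mathbf m\mathbf m^\top/N\|\le\varepsilon$ and $\mathbb P(\mathcal G^c\mid\mathbf X)\le e^{-cN}$ are overwhelming events. Hoeffding's inequality gives the singular value bounds. For small $\varepsilon$, it follows that $\lambda_K(\bar\Pi)-\lambda_{K+1}(\bar\Pi)\ge c$. Since $0\preceq\bar\Pi\preceq I$, expanding the trace in an eigenbasis gives (17).

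Now take conditional expectations in (16). Up to $O(1/N)$, each off-diagonal entry of the bracket is a sum of products over distinct nodes, whose conditional expectations factorize. Diagonal entries are bounded. Therefore, with bars denoting conditional expectation given $\mathbf X$,

$$\bar\Pi=N^{-1}\big[\mathbf m(2I-\bar\Sigma)\mathbf m^\top+\bar\Xi\mathbf m^\top+\mathbf m\bar\Xi^\top\big]+O_*(N^{-1}).$$

By (4), $\bar\Xi=H-\mathbf m+\mathbf m\hat\beta+O(1/N)$ entrywise, where $\hat\beta=N^{-1}\sum_j\beta(X_j)=O_*(N^{-1/2})$. Hence

$$\bar\Pi=N^{-1}H(2I-\bar\Sigma+\hat\beta+\hat\beta^\top)H^\top+O_*(N^{-1}).$$

Thus $P_H^\perp\bar\Pi=O_*(N^{-1})$. Since $\lambda_K(\bar\Pi)\ge c$ on $\Omega$, the first claim follows. Combining it with (13) and (17) proves (18). □

### A.3 Proofs of Proposition 1 and Theorem 1

**The main inequality.** Let $Z$ be admissible. Draw $X_j'$ from the conditional law of $X_j$ given $Z$, conditionally independently of $\mathbf X$. By admissibility, replacing $X_j$ with $X_j'$ preserves the joint law of $(\mathbf X,Z)$. Let $\delta_j$ denote the resulting change. We claim that every head satisfies

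$$\mathcal V:=\sum_j\mathbb E\|\delta_jH\|_F^2\le C\big(N\Delta(P)+N^{-1}\big). \tag{19}$$

We bound the components outside and inside the range of $P$ separately. Given $Z$, the projector $P$ is fixed, and $P^\perp H$ is a sum of functions of at most two independent variables. By (11) and (18),

$$\sum_j\mathbb E\|P^\perp\delta_jH\|_F^2\le4\,\mathbb E\|P^\perp H\|_F^2\le C\big(N\Delta(P)+N^{-1}\big).$$

For the other component, put $\tilde P=\mathbf m\Sigma_m^{-1}\mathbf m^\top/N$. Lemma 3 gives $\|P^\star-\tilde P\|_F=O_*(N^{-1/2})$, and hence

$$\mathbb E\|P-\tilde P\|_F^2\le C\big(\Delta(P)+N^{-1}\big).$$

Row $j$ of $\delta_jH$ is bounded, and its other rows have total squared norm $O(1/N)$. Therefore

$$\sum_j\|(P-\tilde P)\delta_jH\|_F^2\le C\|P-\tilde P\|_F^2.$$

Finally, $\|\tilde P\delta_jH\|_F^2\le CN^{-1}\|\mathbf m^\top\delta_jH\|_F^2$, where

$$\mathbf m^\top\delta_jH=m(X_j)^\top\delta_jH_j+\frac1N\sum_{i\ne j}m(X_i)^\top\big[\Gamma(X_i,X_j)-\Gamma(X_i,X_j')\big].$$

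The two averages on the right have the same law. Each has second moment $O(1/N)$, because $\Gamma$ is orthogonal to $m$ in its first argument. Thus $\sum_j\mathbb E\|\tilde P\delta_jH\|_F^2\le C(\mathcal V+1)/N$. Adding the bounds and absorbing $C\mathcal V/N$ proves (19).

**Proof of Proposition 1.** Choose a head whose range contains the columns of $\mathbb E[H\mid Z]$. By (11), $\mathbb E\|P^\perp H\|_F^2\le\mathcal V/2$. With (18) and (19), this gives

$$N\Delta_N(f)+N^{-1}\asymp\mathcal V+N^{-1}.$$

For a patchwise encoder the pairs $(X_j,X_j')$ are independent. Since $\Gamma$ is centered in its second argument, cross terms vanish and

$$\mathcal V=N\,\mathbb E|\delta_1m(X_1)|^2+\frac{N-1}N\sum_{j=1}^2\mathbb E|\delta_j\Gamma(X_1,X_2)|^2.$$

Applying (11) conditionally to each term proves (5). □

**Proof of Theorem 1(i).** Put $g=\mathcal C\psi_{k,u}$. Since $u$ is orthogonal to $m$, we have $g(x')=\mathbb E[u(X)\Gamma_k(X,x')]$. Consequently,

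$$g(X_j)-\frac1{N-1}\sum_{i\ne j}u(X_i)\Gamma_k(X_i,X_j)$$

has second moment at most $C\|u\|_\infty^2/N$. The same holds with $X_j'$ in place of $X_j$. Subtracting and applying Cauchy–Schwarz gives

$$\operatorname{Reg}_\psi(Z)=\frac1{2N}\sum_j\mathbb E|\delta_jg(X_j)|^2\le C\|u\|_\infty^2\Big\{\frac1{N^2}\sum_{i\ne j}\mathbb E|\delta_j\Gamma(X_i,X_j)|^2+\frac1N\Big\}.$$

The first term in braces is at most $\mathcal V$, so (19) proves (6).

**Proof of (ii).** The quantity $\operatorname{Reg}_\psi^{1/2}$ is a seminorm in $\mathcal C\psi$. It is bounded by $\|\mathcal C\psi\|_2$ and vanishes on constants. It suffices to show that constants and the functions $\mathcal C\psi_{k,u}$ span a dense subspace of the range of $\mathcal C$.

Under Assumption 3(a), suppose $h\in L^2(\mu)$ is orthogonal to constants and all probes. Bounded functions orthogonal to $m$ are dense in the orthogonal complement of $m$. Hence $\mathcal CR_k(\phi_kh)\in\mathcal C\mathcal E$ for every $k$. Injectivity of $\mathcal C$ gives $R_k(\phi_kh)\in\mathcal E\cap\mathcal E^\perp=\{0\}$. Injectivity of $T$ then gives $\phi_kh\in\mathcal E$. By Lemma 1(c), $h$ is constant, and therefore zero.

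Under Assumption 3(b), suppose $h\in L^2(X)$ is orthogonal to constants and all $\mathcal C\psi_{1,u}$. Letting $u$ approach $h$ gives $\langle\mathcal C^*h,R_1\mathcal C^*h\rangle=0$. The function $\mathcal C^*h$ is centered, and $R_1$ is strictly positive on centered functions. Hence $\mathcal C^*h=0$, so $h$ is orthogonal to the range of $\mathcal C$.

**Proof of (iii).** If the first variance in (5) is positive, the risk has order one. If only the second is positive, it has order $1/N$. If both vanish, then $N\Delta_N(f)\to0$. The regret of a patchwise encoder does not depend on $N$, so (ii) makes $f$ sufficient. Conversely, sufficiency makes $\bar\Pi$ a function of $Z$, and therefore $\Delta_N(f)=0$. □

### A.4 Proof of Theorem 2

For a fixed state and head, write $D=D(P)$ and $\epsilon(P)=\mathbb E\min\{D,1\}$. We first bound regret by this truncated risk, and then bound the truncated risk of the minimizer.

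**Step 1: Truncation.** Put

$$V=\|P^\perp\mathbf m\|_F,\qquad J=\sqrt N\big(\|P^\star-P_{\mathbf m}\|_F+\mathbb I_{\Omega^c}\big).$$

Lemma 3 and (13) give $J=O_*(1)$, $V\le C(\sqrt D+J)$, and $\sqrt D\le C(V+J)$.

Call a value of $Z$ *good* if $\mathbb P(D>1\mid Z)\le1/4$. The other values have probability at most $4\epsilon(P)$. Given a good value, $V\le C(1+\mathbb E[J\mid Z])$ with probability at least $1/2$.

Given $Z$, the variable $V$ is a convex $1$-Lipschitz function of independent bounded vectors. For such functions, Talagrand's (1995) inequality states that $\mathbb P(V\le s)\,\mathbb P(V\ge s+t)\le e^{-ct^2}$. It follows that $D\,\mathbb I_{\rm good}=O_*(1)$. Splitting at $D=1$ and using Hölder's inequality gives

$$\mathbb E[D\,\mathbb I_{\rm good}]\le C_\kappa\epsilon(P)^{1-\kappa}.$$

On values of $Z$ that are not good, append $\mathbf X$ to the state and replace the head by $P^\star$. The new state is admissible, and its excess risk is $N^{-1}\mathbb E[D\,\mathbb I_{\rm good}]$. Since $\|\psi\|_\infty\le C\|u\|_\infty$, the regret changes by at most $C\|u\|_\infty^2\epsilon(P)$. By (6),

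$$\operatorname{Reg}_\psi(Z)\le C_\kappa\|u\|_\infty^2\big(\epsilon(P)^{1-\kappa}+N^{-1}\big). \tag{20}$$

**Step 2: Concentration within a window.** On $\mathcal G$, express $\Pi$ as the resolvent integral over the circle with diameter $[\lambda_K-\delta/2,\,2]$. For $B=A/N$, the identity

$$(z-B)^{-1}=z^{-1}I+z^{-2}B+z^{-2}B(z-B)^{-1}B$$

bounds its $(i,j)$ entry on that circle by $C(\mathbb I[i=j]+1/N)$. Suppose two future windows in $\mathcal G$ differ on the index set $S$. The resolvent identity gives

$$|\Pi_{ij}-\Pi'_{ij}|\le\frac CN\Big(\mathbb I[i\in S]+\mathbb I[j\in S]+\frac{|S|}N\Big).$$

Fix $\mathbf X\in\Omega$, and put $Q=P^\star-P$ and $\xi_P=N\operatorname{tr}(Q\Pi)=N(\ell(P)-\ell(P^\star))$. Between these two windows, $\xi_P$ changes by at most $\sum_{j\in S}c_j$, where

$$c_j=C\big(\sqrt N\|Qe_j\|+\|Q\|_F\big),\qquad\sum_jc_j^2\le CN\|Q\|_F^2\le CD.$$

Following Combes (2015), extend $\xi_P$ from $\mathcal G$ to a function $\tilde\xi$ with the same weighted Hamming Lipschitz bound and values in $[-KN,KN]$. Its conditional mean differs from $D$ by at most $2KNe^{-cN}$. McDiarmid's moment generating function bound gives

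$$\mathbb E[e^{-t\tilde\xi}\mid\mathbf X]\le\exp\big(-tD+Ct^2D+2tKNe^{-cN}\big).$$

The complement of $\Omega\cap\mathcal G$ contributes at most $Ce^{tKN-cN}$ to $\mathbb Ee^{-t\xi_P}$. Thus, for a sufficiently small fixed $t>0$,

$$M(P):=\mathbb Ee^{-t\xi_P}\le1-c\,\epsilon(P)+Ce^{-cN}.$$

**Step 3: The minimizer.** We use the exponential moment argument of Zhang (2006). Let $\xi_P^{(1)},\dots,\xi_P^{(n)}$ be the values on the training windows. Then

$$\mathbb E\sum_{\mathcal H}\exp\Big(-t\sum_s\xi_P^{(s)}-n\log M(P)\Big)=|\mathcal H|.$$

Keep only the term for $\hat P$ and apply Jensen's inequality. Empirical optimality gives $\mathbb E\sum_s\xi_{\hat P}^{(s)}\le nN\min_{\mathcal H}\Delta$. Therefore

$$\mathbb E\epsilon(\hat P)\le C\Big(N\min_{\mathcal H}\Delta+\frac{\log|\mathcal H|}n+e^{-cN}\Big).$$

Equation (20) and concavity prove (7). The density argument for Theorem 1(ii) gives the last assertion. □

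### A.5 Proof of Theorem 3

Resample $Y_j$ conditionally on $Z$, obtaining $Y_j'$. By Jensen's inequality, it suffices to prove $\mathbb E\|Y_1-Y_1'\|\le CN\,\mathbb E\ell(P)$. Let $\theta=\arccos\tau$, and let $\operatorname{cap}(y)$ be the cap of angular radius $\theta$ about $y$. The lower bound on the density gives

$$\mu\big(\operatorname{cap}(y)\setminus\operatorname{cap}(y')\big)\ge c\|y-y'\|.$$

**Step 1: A bound for arbitrary graphs.** Write $\delta_jA=g_je_j^\top+e_jg_j^\top$, where $g_j\perp e_j$ and $\|g_j\|^2\le4N$. We claim that

$$\sum_j\mathbb E\big[\Pi_{jj}\,\mathbb I[\Pi_{jj}\le1/9]\,\|g_j\|^2\big]\le64N^2\,\mathbb E\ell(P). \tag{21}$$

Applying (11) given $Z$, followed by (12), gives

$$\sum_j\mathbb E\|P^\perp(\delta_jA)P\|_F^2\le8N^2\,\mathbb E\ell(P).$$

Since $(e_j^\top Pg_j)^2\le P_{jj}\|Pg_j\|^2$, whenever $P_{jj}\le1/4$ we have

$$\|P^\perp(\delta_jA)P\|_F^2=P_{jj}\|P^\perp g_j\|^2+(1-P_{jj})\|Pg_j\|^2-2(e_j^\top Pg_j)^2\ge P_{jj}\|g_j\|^2.$$

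Put $d_j=\|(P-\Pi)e_j\|$, so that $\sum_jd_j^2=2\ell(P)$. If $\Pi_{jj}\le1/9$ and $d_j\le\frac12\sqrt{\Pi_{jj}}$, then $\Pi_{jj}/4\le P_{jj}\le1/4$. These indices contribute at most $32N^2\,\mathbb E\ell(P)$ to (21). The remaining contributing indices have $\Pi_{jj}<4d_j^2$ and add at most $32N\,\mathbb E\ell(P)$. This proves (21).

**Step 2: Large $N$.** By Lemma 1(a), $\lambda_K>0$. The finite-rank approximation in Lemma 2 and Weyl's inequality show, without an eigengap, that $\lambda_K(A)\ge cN$ is overwhelming. On this event,

$$\Pi_{jj}\le\|Ae_j\|^2/\lambda_K(A)^2\le C/N.$$

Partition the sphere into finitely many cells of positive measure and diameter less than $\theta/3$. Overwhelmingly, each cell contains at least $cN$ nodes. Following cells along a geodesic then shows that $(A^s)_{ij}\ge cN^{s-1}$ for a fixed $s$ and all $i,j$. The unit Perron vector $v$ therefore satisfies $v_j\ge c\|v\|_1/N$. Also $\|v\|_1^2\ge v^\top Av\ge cN$. Hence $\Pi_{jj}\ge v_j^2\ge c/N$.

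These events remain overwhelming conditional on $(Y_i,Y_j,Y_j')$, which determines entry $i$ of $g_j$. For $N\ge N_0$, the left side of (21) is consequently at least

$$cN\,\mathbb P\big(a(Y_2,Y_1)\ne a(Y_2,Y_1')\big)\ge cN\,\mathbb E\|Y_1-Y_1'\|.$$

**Step 3: The remaining $N$.** Fix $N\ge\max\{3,K+1\}$. Consider three graphs in which nodes $2,\dots,N$ form a clique.

- *Type I:* node 1 is adjacent to all others. Then $\Pi\mathbf 1=\mathbf 1$.
- *Type II:* node 1 is isolated. Zero is a simple eigenvalue, so $\Pi_{11}\in\{0,1\}$.
- *Type III:* only the edge $\{1,2\}$ is missing.

In type III, the largest and smallest eigenvalues are simple and are the roots of $z^2-(N-3)z-2(N-2)$. Their eigenvectors are $(1,1,\frac z{N-2},\dots,\frac z{N-2})$, with coordinate sum $z+2\ne0$. The range of $\Pi$ contains the first eigenvector and is orthogonal to the last. Hence $\|\Pi^\perp\mathbf 1\|\ge c_N$ and $c_N\le\Pi_{11}\le1-c_N$. Regardless of ties, a type III projector is therefore bounded away from those of types I and II.

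Condition on $(Y_1,Y_1')=(y,y')$. We show that, with probability at least $c_N\|y-y'\|$, one of the two graphs has type III and the other has type I or II.

If the angle between $y$ and $y'$ is less than $\theta/4$, place $Y_2$ in $\operatorname{cap}(y)\setminus\operatorname{cap}(y')$. Place all remaining nodes within $\theta/4$ of the geodesic midpoint of $y$ and $Y_2$. This produces types I and III with the required probability.

Otherwise, choose a boundary point of $\operatorname{cap}(y)$ that is not on the boundary of $\operatorname{cap}(y')$. One exists because $\tau\ne0$. Place $Y_2,\dots,Y_N$ near it, with only $Y_2$ outside $\operatorname{cap}(y)$. Then $y$ gives type III and $y'$ gives type I or II. The probability of these graph patterns is positive and continuous in $(y,y')$, so compactness bounds it below.

It follows that

$$c_N\,\mathbb E\|Y_1-Y_1'\|\le\mathbb E\|\delta_1\Pi\|_F^2\le8\,\mathbb E\ell(P).$$

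Taking the worst constant over the finitely many $N<N_0$ completes the proof. □

### A.6 Proof of Theorem 4

Regard all kernels as functions of the pairs $W_i$. For a symmetric kernel $e$, let $B_e$ be its sample matrix with zero diagonal. By (12),

$$\|\Pi^\perp B_b\Pi\|_F^2\le2N^2\ell(P_b).$$

Subtracting a multiple of $a$ from $b$ does not change the left side. For (i), it therefore suffices to prove

$$q^2:=N^{-1}\mathbb E\|\Pi^\perp B_e\Pi\|_F^2\ge c\quad\text{whenever }e\perp a,\ \|e\|_2=1. \tag{22}$$

**Step 1: Reduction to a population quantity.** Let $S$ be the operator of $e$, and let $Q$ project onto $\mathcal E^\perp$. Write $S\phi=\phi L+\eta$, where $L$ is a $K\times K$ matrix and $\eta\perp\mathcal E$. With $S$ acting on the first argument of $\gamma$, decompose

$$e(w,w')\phi(w')+(S\gamma)(w,w')-\gamma(w,w')L-(S\phi)(w)=\phi(w)\Theta(w')+\zeta(w,w'),$$

where $\zeta(\cdot,w')\perp\mathcal E$. Both $\Theta$ and $\zeta$ are centered in $w'$. The quantities $L,\eta,\Theta,\zeta$ are bounded linear functions of $e$ in the corresponding $L^2$ norms.

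Put $\hat\Theta=N^{-1}\sum_j\Theta(W_j)$, and let $F$ have rows $\eta(W_i)+N^{-1}\sum_{j\ne i}\zeta(W_i,W_j)$. Condition on $W_i$ and apply the $L^2$ case of (14) to the double sums $(B_e\Xi/N)_i$, centered as in Lemma 2, and $\Xi_i\hat\Theta$. Terms with repeated indices have $L^2$ norm $O(1/N)$. We obtain

$$B_eG/N=G(L+\hat\Theta)+F+F_1,\qquad\mathbb E\|F_1\|_F^2\le C/N.$$

Applying $\Pi^\perp$ gives

$$\|\Pi^\perp F\|_F\le CN^{-1/2}\|\Pi^\perp B_e\Pi\|_F+\big(\|B_e\|_F/N+\|L+\hat\Theta\|\big)\|\Pi^\perp G\|_F+\|F_1\|_F.$$

The square of the factor in parentheses is bounded by averages of nonnegative functions of at most two nodes, each with bounded mean. The conditional part of Lemma 2 therefore gives

$$\mathbb E\|\Pi^\perp F\|_F^2\le C(q^2+N^{-1}).$$

Now set $s^2=\mathbb E\|F\|_F^2=N\|\eta\|_2^2+\frac{N-1}N\|\zeta\|_2^2$. Orthogonality to $\mathcal E$ and (14) give $\mathbb E\|\Phi^\top F\|_F^2\le Cs^2$, so

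$$\mathbb E\|\Phi\Phi^\top F/N\|_F^2\le Cs^2/N.$$

The event $\|\Pi-\Phi\Phi^\top/N\|\le1/4$ is overwhelming conditional on any two nodes. Since

$$\|F\|_F^2\le2\sum_i|\eta(W_i)|^2+\frac2N\sum_{i\ne j}|\zeta(W_i,W_j)|^2,$$

its complement contributes $o(1)s^2$ to $\mathbb E\|F\|_F^2$. Thus $\mathbb E\|\Pi F\|_F^2\le s^2/2$ for large $N$, and

$$\|\eta\|_2^2+\|\zeta\|_2^2\le C(q^2+N^{-1}). \tag{23}$$

**Step 2: A uniform lower bound.** As operators,

$$\zeta_k=QS(I+R_k)\mathsf M_{\phi_k}-\sum_lL_{lk}R_l\mathsf M_{\phi_l}-\eta_k\otimes1. \tag{24}$$

Both $I+R_1=\lambda_1(\lambda_1-T_\perp)^{-1}$ and $\mathsf M_{\phi_1}$ have bounded inverses. Also $\|e\|_2^2=\|QS\|_{\rm HS}^2+\|\eta\|_2^2+\|L\|_F^2$. Solving (24) with $k=1$ for $QS$ shows that every symmetric $L^2$ kernel satisfies

$$\|e\|_2\le C\big(\|\eta\|_2+\|\zeta\|_2+\|L\|_F\big). \tag{25}$$

Suppose the left side of (23) has infimum zero over unit kernels $e\perp a$. Along a minimizing subsequence, the finite matrices $L$ converge. By (25), the kernels then converge to a unit kernel $e\perp a$ with $\eta=\zeta=0$.

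The kernel $a$ itself has $\eta=\zeta=0$ and $L=\Lambda$. If the limit has $L=t\Lambda$ for some $t$, then (25) applied to $e-ta$ gives $e=ta$, a contradiction. For $K=1$, such a $t$ always exists.

For the cosine model, consider (24) modulo trace class operators. Products of Hilbert–Schmidt operators are trace class, so both $SR_k$ and $R_l-T/\lambda_l$ are trace class. With $h=\phi\Lambda^{-1}L$, we obtain

$$S\mathsf M_{\phi_k}\equiv T\mathsf M_{h_k}\qquad(k\le K).$$

Multiply the first relation on the right by $\mathsf M_{\phi_k}$, multiply the $k$th by $\mathsf M_{\phi_1}$, and subtract. Then $T\mathsf M_{h_1\phi_k-h_k\phi_1}$ is trace class. By Lemma 1(b), $h_k=(h_1/\phi_1)\phi_k$ for every $k$. By Lemma 1(c), $h_1/\phi_1$ is a constant $t$. Hence $L=t\Lambda$, giving the same contradiction.

The left side of (23) is therefore bounded away from zero. This proves (22) for large $N$, and hence (i).

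**Step 3: Random futures.** When $K=1$ and $\phi_1\equiv1$, we have $m\equiv1$, and $\Gamma$ is the kernel of $\bar R$. Since $I+R_1\succeq cI$ for some $c\in(0,1]$ and $\mathcal C$ is a contraction, $I+\bar R\succeq cI$. The identity

$$\bar R(I+\bar R)^{-1}=\bar R-\bar R(I+\bar R)^{-1}\bar R$$

shows that $b^\star$ is bounded. Since $\bar R1=0$, its leading eigenfunction is constant with eigenvalue one, and the rest of its spectrum is bounded away from one.

After rescaling, $b^\star$ thus satisfies Assumption 1 on the space of histories. Its resolvent in (3) is $\bar R$, so its matrix $G$ equals $H$. Lemmas 2 and 3 give $\|P_{b^\star}-P^\star\|_F=O_*(N^{-1})$. By (17), $\Delta(P_{b^\star})\le CN^{-2}$ and

$$\mathbb E\|P_b-P_{b^\star}\|_F^2\le C\big(\Delta(P_b)+N^{-2}\big).$$

Applying (i) with the rescaled $b^\star$ in place of $a$ proves (10). □
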